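# A separation principle for static output feedback of input-saturated linear plants, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a contractive set is lost when a plant with bounded inputs is controlled from its output instead of its state. For linear plants with any number of inputs, we prove that an ellipsoid is contracted by a bounded Lipschitz static output feedback if and only if it is contracted by a bounded state feedback and by an unconstrained linear output feedback. The construction extends to rational plants with a linear output and no uncertainty, under a concavity condition. Among unit balls of smooth, strictly convex norms, only ellipsoids obey this principle for all linear plants. For certain two-input plants, the usual law $sat(Ky)$ loses an arbitrarily large factor in the true region of attraction, whatever the gain. With one time-varying uncertain parameter, so can every bounded Lipschitz static output feedback. Finally, a sufficient matrix inequality for uncertain rational plants is given. For linear plants, it removes the loss relative to unsaturated linear state feedback by means of an algebraic loop.

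## I. Introduction

Feedback designs must usually cope with two restrictions at once: the actuators are bounded, and only part of the state is measured. With a quadratic Lyapunov function, each restriction is well understood for linear plants. The ellipsoids that a bounded state feedback can contract are characterized in [2]. Those that an unconstrained static output feedback (SOF) can contract are given by the projection lemma [3].

Several works treat both restrictions. Alves Lima, Madeira, Viana and Oliveira [1] design laws $sat(Ky)$ for uncertain rational plants. They take the minimizer $K=-R^{-1}S^\top$ of a QSR supply rate and certify its saturated version by a generalized sector condition [4]. In their second example, the output feedback ellipsoid is no smaller than the state feedback one. For linear plants, sufficient linear matrix inequalities (LMIs) for dynamic controllers with deadzone loops appear in [5]. For polyhedra, output feedback invariance is tested jointly over all states that share a measurement [6], [7]. An exact result for one input is due to Hu and Lin [8]. Recently, implicit static controllers were shown to achieve a lower cost than unsaturated linear laws on a scalar plant [9].

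These works leave open whether the two restrictions interact. If an ellipsoid survives each of them, does it survive both? If so, is saturating a linear gain enough? To our knowledge, neither question has been answered for several inputs.

In this paper, the first answer is shown to be positive for linear plants, and for certain rational plants without uncertainty (Theorem 1 and Corollary 1). It gives an exact condition for dynamic controllers of linear plants as well (Corollary 2). The principle characterizes ellipsoids among smooth, strictly convex unit balls (Theorem 2). The second answer is negative, even if the gain and the Lyapunov function are redesigned (Theorem 3). The first answer becomes negative under time-varying uncertainty (Theorem 4). Theorem 5 extends the design condition of [1] so as to avoid the loss in Theorem 3.

Some ingredients are borrowed. Acting on the worst state compatible with the measurements is the idea of minimax certainty equivalence [10]. It is well known that saturation can harm a multivariable loop by rotating the input vector [11]. The inequality in Theorem 5 has the form of the two-stage SOF condition [12], [13], and algebraic loops come from static anti-windup [14], [15].

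Section II formulates the problem, and Section III collects four lemmas. Section IV contains the main results. Explicit controllers are given in Section V, and Section VI concludes.

**Notation.** $\mathrm{He}\{M\}=M+M^\top$, and $M\prec0$ means that $M$ is negative definite. The Euclidean norm is $|\cdot|$, the $\ell_1$ norm is $|\cdot|_1$, and $\|\cdot\|_*$ is the dual of a norm $\|\cdot\|$. A norm is called Euclidean if its square is a quadratic form. The $i$th entry of $u$ is $u_{(i)}$.

## II. Problem formulation

### A. System description

Consider the plant
$$\dot x=f(x,\delta)+g(x,\delta)u,\qquad y=h(x,\delta),\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, and
$$u\in\mathcal U=\{u\in\mathbb R^m:\ |u_{(i)}|\le\bar u_{(i)},\ i=1,\dots,m\},\qquad \bar u_{(i)}>0.$$
The map $sat$ is the componentwise projection onto $\mathcal U$. The unknown time-varying parameter $\delta$ lies in a polytope $\mathcal D$. The functions $f,g,h$ are rational, with no poles on $\mathcal X\times\mathcal D$ for a polytope $\mathcal X$, and $f,h$ vanish at $x=0$. A *linear plant* is the special case
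$$\dot x=Ax+Bu,\qquad y=Cx.\tag{2}$$

As in [1], a differential algebraic representation of (1) is written
$$\dot x=\mathbf A\chi,\qquad 0=\Gamma\chi,\qquad y=\mathbf C\chi,\qquad \chi=(x,\pi,u).\tag{3}$$
Here $\pi$ collects the nonlinear terms, $\mathbf A$ and $\Gamma$ are affine in $(x,\delta)$, and $\mathbf C$ is constant.

### B. Contractive sets

Except where a general norm is specified, $V(x)=x^\top Px$ with $P\succ0$. Let $\mathcal E=\{x:V(x)\le1\}$, assumed to lie in $\mathcal X$ for nonlinear plants, and let $\dot V=\nabla V^\top(f+gu)$.

**Definition 1.** A *feedback* is a locally Lipschitz function of $x$ or of $y$ that vanishes at the origin. It is *admissible* if its values lie in $\mathcal U$. It *contracts* $\mathcal E$, with rate $\alpha>0$, if $\dot V\le-\alpha V$ on $\mathcal E\times\mathcal D$.

We compare three properties.

- **(S)** An admissible state feedback $u=\kappa_s(x)$ contracts $\mathcal E$.
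- **(O)** A linear law $u=Ky$, with the input bounds ignored, contracts $\mathcal E$.
- **(SO)** An admissible output feedback $u=\kappa(y)$ contracts $\mathcal E$.

### C. Problem statement

**Problem 1.** Determine when (S) and (O) imply (SO), and how much is lost by requiring $\kappa(y)=sat(Ky)$.

**Remark 1.** For $m=1$, the value $sat(Ky)$ lies between $Ky$ and $\kappa_s(x)$. Since $\dot V$ is affine in $u$, (S) and (O) imply that $sat(Ky)$ contracts $\mathcal E$, for every plant (1). This convexity argument underlies [8]. It fails for $m\ge2$, because $sat(Ky)$ need not lie on that segment.

## III. Theoretical preliminaries

### A. Projection lemma

**Lemma 1** ([3]). Let $M$ be symmetric. There exists $Z$ with $M+\mathrm{He}\{N_1^\top ZN_2\}\prec0$ if and only if $M$ is negative definite on $\ker N_1$ and on $\ker N_2$.

### B. Variational inequalities

The next lemma is standard [16].

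**Lemma 2.** Let $\mathcal Z$ be nonempty, compact and convex. Let $T_y$ be continuous maps on $\mathcal Z$ such that, for some $c>0$ and $L$,
$$(T_y(a)-T_y(b))^\top(a-b)\ge c|a-b|^2,\qquad |T_y(a)-T_{y'}(a)|\le L|y-y'|.$$
Then exactly one $a=a(y)\in\mathcal Z$ satisfies $(b-a)^\top T_y(a)\ge0$ for all $b\in\mathcal Z$, and $a(\cdot)$ is Lipschitz.

*Proof.* Solutions are the fixed points of the map that projects $a-T_y(a)$ onto $\mathcal Z$, so one exists by Brouwer's theorem. Adding the inequalities for solutions $a,a'$ at $y,y'$ gives $c|a-a'|^2\le L|y-y'|\,|a-a'|$. ∎

### C. Norms as Lyapunov functions

**Lemma 3.** Let $V=\|\cdot\|^2$ be of class $\mathcal C^1$ for some norm. For a linear plant, (S) holds if and only if $\min_{u\in\mathcal U}\dot V(x,u)<0$ on $\partial\mathcal E$.

*Proof.* Necessity is clear. Conversely, cover $\partial\mathcal E$ by finitely many open sets, on each of which one constant input in $\mathcal U$ gives $\dot V<0$. A smooth partition of unity produces $\tilde\kappa:\partial\mathcal E\to\mathcal U$ with $\dot V(x,\tilde\kappa(x))\le-\alpha<0$. By homogeneity, $\kappa_s(x)=sat\big(\|x\|\tilde\kappa(x/\|x\|)\big)$ contracts $\mathcal E$ with rate $\alpha$. ∎

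If the norm is also strictly convex, the duality map $J=\frac12\nabla V$ is a homeomorphism of $\mathbb R^n$. It satisfies
$$J(sx)=sJ(x)\quad(s\in\mathbb R),\qquad J(x)^\top x=\|x\|^2=\|J(x)\|_*^2.$$

**Lemma 4** (Kakutani [17]; see also [18]). A norm on $\mathbb R^n$, $n\ge3$, is Euclidean if every two-dimensional subspace is the range of a projection of norm one.

## IV. Main results

### A. The separation principle

**Theorem 1.** Suppose that (1) does not depend on $\delta$, that $y=Cx$, and that an admissible state feedback contracts the ellipsoid $\mathcal E$ with rate $\alpha$. Let $0<\beta<\alpha$ be such that
$$z^\top\nabla_x^2\big(\dot V+\beta V\big)(x,u)\,z<0\quad\text{for all }x\in\mathcal E,\ u\in\mathcal U,\ z\in\ker C\setminus\{0\}.\tag{4}$$
Then an admissible output feedback contracts $\mathcal E$ with rate $\beta$. For $y\in C\mathcal E$ it has the form
$$\kappa(y)=sat\big(-\mu^{-1}g(\hat x)^\top P\hat x\big),\tag{5}$$
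where $\mu>0$, and $\hat x=\hat x(y)$ is Lipschitz with $C\hat x=y$.

*Proof.* After linear changes of the state and output coordinates, we may take $P=I$ and $x=(y,z)$. Let $\kappa_s$ be the state feedback, with $|\kappa_s(x)|\le L|x|$ on $\mathcal E$. Choose $\mu>0$ with $\mu L^2<\alpha-\beta$, and define
$$\Psi(x,u)=\dot V(x,u)+\beta|x|^2+\mu|u|^2.$$
On $\mathcal E$, we have $\Psi(x,\kappa_s(x))\le-(\alpha-\beta-\mu L^2)|x|^2$. By continuity and (4), there are $\varrho>1$ and $c>0$ such that $f,g$ are smooth on $|x|\le\varrho$ and
$$\Psi(x,\kappa_s(x))\le0,\qquad\nabla_z^2\Psi(x,u)\preceq-cI\qquad(|x|\le\varrho,\ u\in\mathcal U).\tag{6}$$

For $|y|\le1$, parametrize the states of norm at most $\varrho$ with output $y$ by
$$x_y(\zeta)=\big(y,\sqrt{\varrho^2-|y|^2}\,\zeta\big),\qquad|\zeta|\le1.$$
Put $\psi_y(\zeta,u)=\Psi(x_y(\zeta),u)$. This function is smooth in $(y,\zeta,u)$. Since $\dot V$ is affine in $u$,
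$$\nabla^2_\zeta\psi_y\preceq-c(\varrho^2-1)I,\qquad\nabla_u^2\psi_y=2\mu I.$$

Let $T_y=(-\nabla_\zeta\psi_y,\nabla_u\psi_y)$. The mixed derivatives cancel in the symmetric part of its Jacobian, which is therefore uniformly positive definite. Lemma 2, applied on $\{|\zeta|\le1\}\times\mathcal U$, yields a Lipschitz map $y\mapsto(\hat\zeta(y),\kappa(y))$. The variational inequality says that $\hat\zeta$ maximizes the concave function $\psi_y(\cdot,\kappa(y))$, and that $\kappa(y)$ minimizes the convex function $\psi_y(\hat\zeta,\cdot)$.

Set $\hat x=x_y(\hat\zeta)$. For every $x\in\mathcal E$ with output $y$, these two properties and (6) give
$$\Psi(x,\kappa(y))\le\Psi(\hat x,\kappa(y))\le\Psi(\hat x,\kappa_s(\hat x))\le0.$$
Hence $\dot V\le-\beta V$ on $\mathcal E$. At $x=0$, the same inequality gives $\kappa(0)=0$. Minimizing $\Psi(\hat x,\cdot)$ over $\mathcal U$ gives (5). Finally, extend $\kappa$ to all $y$ by composing it with the projection onto the unit ball. ∎

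If (4) holds with $\beta=0$, then it holds for small $\beta>0$. For rational plants $\dot x=A(y)x+B(y)u$, it suffices that $\mathrm{He}\{PA(y)\}$ be negative definite on $\ker C$ for all $y\in C\mathcal E$. For linear plants, this concavity condition is also necessary.

**Corollary 1.** For a linear plant and an ellipsoid $\mathcal E$, the following statements are equivalent.

1. Some function $\kappa:\mathbb R^p\to\mathcal U$, possibly discontinuous, gives $\dot V<0$ on $\partial\mathcal E$.
2. The following two conditions hold:
$$x^\top PAx<\sum_{i=1}^m\bar u_{(i)}\big|(B^\top Px)_{(i)}\big|\ \text{ on }\partial\mathcal E,\qquad z^\top PAz<0\ \text{ on }\ker C\setminus\{0\}.\tag{7}$$
3. (S) and (O) hold.
4. (SO) holds.

*Proof.* Assume statement 1. Minimizing $\dot V$ over $\mathcal U$ gives the first condition in (7). For $z\in\ker C\cap\partial\mathcal E$,
$$4z^\top PAz=\dot V(z,\kappa(0))+\dot V(-z,\kappa(0))<0,$$
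which gives the second.

Assume statement 2. Lemma 3 gives (S). By (7), $\mathrm{He}\{PA\}$ is negative definite on $\ker B^\top P$ and on $\ker C$. Lemma 1 then gives (O).

Assume statement 3. By (O), $z^\top PAz<0$ on $\ker C\setminus\{0\}$, which is (4) with $\beta=0$. Theorem 1 gives (SO). Clearly (SO) implies statement 1. ∎

Thus, once $P$ is compatible with some linear output feedback, output feedback contracts exactly the same level sets of $V$ as state feedback.

**Remark 2.** For a linear plant with $C$ of full row rank and $\tau\ge0$, the function
$$r_\tau(y,u)=\max_{Cx=y}\{\Psi(x,u)-\tau V(x)\}$$
is a QSR supply rate with $R\succ0$. By Lagrange duality, $\kappa(y)$ is obtained by minimizing $r_\tau(y,u)+\tau\varrho^2$ over $u\in\mathcal U$ and $\tau\ge0$. Near the origin no constraint is active, and $\kappa(y)=-R^{-1}S^\top y$ for the rate $r_0$, which is the formula used in [1]. Farther out, the supply rate is rescheduled through one scalar and minimized over the box.

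The principle also covers dynamic controllers
$$\dot x_c=\kappa_c(y,x_c),\qquad u=\kappa(y,x_c)\in\mathcal U,\qquad x_c\in\mathbb R^{n_c},$$
where both maps are locally Lipschitz and vanish at the origin.

**Corollary 2.** Let $\mathcal P\succ0$ have size $n+n_c$. Let $Y$ and $X$ be the leading $n\times n$ blocks of $\mathcal P$ and $\mathcal P^{-1}$. For a linear plant, some such controller contracts the ellipsoid defined by $\mathcal P$ if and only if
$$\xi^\top AX\xi<\sqrt{\xi^\top X\xi}\,\sum_{i=1}^m\bar u_{(i)}\big|(B^\top\xi)_{(i)}\big|\ \ (\xi\ne0),\qquad z^\top YAz<0\ \ (z\in\ker C\setminus\{0\}).$$

*Proof.* Append $\dot x_c=u_c$ to the plant, measure $(y,x_c)$, and bound the entries of $u_c$ by $L$. Every controller respects this bound on the ellipsoid when $L$ is large. Apply Corollary 1, writing $\mathcal P(x,x_c)=(\xi,\xi_c)$. The first condition in (7) becomes
$$\xi^\top Ax<\sum_i\bar u_{(i)}|(B^\top\xi)_{(i)}|+L|\xi_c|_1$$
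on the boundary of the ellipsoid. By compactness, it holds for some $L$ if and only if it holds where $\xi_c=0$. There $x=X\xi$ and $\xi^\top X\xi=1$. The kernel of the new output map is $\ker C\times\{0\}$, which gives the second condition. ∎

For $n_c=n$, the possible pairs are those with $X\succeq Y^{-1}\succ0$ [3]. The exact conditions are then convex in $(X,Y)$, although the first one is semi-infinite.

### B. The principle characterizes ellipsoids

The use of a quadratic Lyapunov function in Corollary 1 is essential.

**Theorem 2.** Let $n\ge2$, and let $V=\|\cdot\|^2\in\mathcal C^1$ for a strictly convex norm that is not Euclidean. For every $\epsilon\in(0,1]$, there is a linear plant with $n$ inputs and one output such that (S) and (O) hold, but no function $\kappa:\mathbb R\to\mathcal U$ gives $\dot V<0$ on $\{0<\|x\|\le\epsilon\}$.

*Proof.* Call $A$ *dissipative* if $J(x)^\top Ax<0$ for all $x\ne0$. An *obstruction* consists of a matrix $A$, a vector $c$, points $x_1,x_2$ with $c^\top x_j=1$, and weights $\theta_1,\theta_2>0$, such that $w=\theta_1J(x_1)+\theta_2J(x_2)$ is nonzero and, with $\hat x=J^{-1}(w)$:

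- (a) $A+kc^\top$ is dissipative for some vector $k$;
- (b) $w^\top A\hat x<0$;
- (c) $\Delta:=\sum_j\theta_jJ(x_j)^\top Ax_j>0$.

*Step 1: an obstruction yields the required plant.* Let the columns of $B_0$ be a basis of $w^\perp$. Take $B=[\,LB_0\ \ \eta w\,]$ with $L,\eta>0$, $C=c^\top$, and $\bar u_{(i)}=1$. Since $B$ is invertible, (a) gives (O).

The vector $B_0^\top J(x)$ vanishes only on the line $\mathbb R\hat x$. At the nonzero points of that line, $J(x)^\top Ax<0$ by (b). By compactness, for large $L$,
$$J(x)^\top Ax<L\,|B_0^\top J(x)|_1\quad\text{on }\partial\mathcal E.$$
Lemma 3 gives (S), for every $\eta$.

Choose $y_0>0$ with $\|y_0x_j\|\le\epsilon$ for $j=1,2$. Both states have output $y_0$. For small $\eta$ and every $u\in\mathcal U$,
$$\tfrac12\sum_j\theta_j\dot V(y_0x_j,u)=y_0^2\Delta+y_0\eta|w|^2u_{(n)}>0.$$
No input makes $V$ decrease at both states.

It remains to show that a norm with no obstruction is Euclidean. Assume from now on that there is none.

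*Step 2: $n\ge3$.* Let $E'$ be a two-dimensional subspace with basis $J(a),J(b)$. Then $E=\mathrm{span}\{a,b\}$ is two-dimensional. We claim that $J^{-1}(E')\subseteq E$.

This is clear for multiples of $J(a)$ or $J(b)$. Any other $w\in E'$ equals $J(x_1)+J(x_2)$, where $x_1,x_2$ are nonzero multiples of $a,b$. Suppose that $\hat x=J^{-1}(w)\notin E$. Choose $c$ with $c^\top x_1=c^\top x_2=1$ and $c^\top\hat x=0$, and let $A=-I+\lambda wc^\top$. Then (a) holds with $k=-\lambda w$. Moreover, with $\theta_j=1$,
$$w^\top A\hat x=-\|\hat x\|^2,\qquad\Delta=\lambda|w|^2-\|x_1\|^2-\|x_2\|^2.$$
For large $\lambda$ this is an obstruction, which proves the claim.

For $w\in E'$, $\hat x=J^{-1}(w)$ and $\nu\in E^\perp$, the claim gives
$$\|w+\nu\|_*\|\hat x\|\ge(w+\nu)^\top\hat x=\|w\|_*\|\hat x\|.$$
Thus $E'\cap E^\perp=\{0\}$, and the projection onto $E'$ along $E^\perp$ has norm one for $\|\cdot\|_*$. By Lemma 4, the dual norm is Euclidean, and hence so is $\|\cdot\|$.

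*Step 3: $n=2$.* Fix $c\ne0$, and let $z$ span $\ker c^\top$. Choose $k_0$ with $J(z)^\top k_0=0$ and $c^\top k_0>0$. This is possible because $J(z)^\top z>0$.

The odd continuous function $J(x)^\top k_0$ vanishes only on $\mathbb Rz$ and is positive at $x=k_0$. It therefore has the sign of $c^\top x$. This has two consequences. First, $J$ maps $\{c^\top x>0\}$ onto the half-plane $\Omega=\{w:w^\top k_0>0\}$. Second, if $J(z)^\top Az<0$, compactness shows that $A-\lambda k_0c^\top$ is dissipative for large $\lambda$.

On $\Omega$, define the positively homogeneous function
$$\phi_A(w)=\frac{w^\top AJ^{-1}(w)}{c^\top J^{-1}(w)},$$
and note that $\phi_{A+kc^\top}(w)=\phi_A(w)+w^\top k$. We claim that $J(z)^\top Az<0$ implies
$$\phi_A(w_1)+\phi_A(w_2)\le\phi_A(w_1+w_2)\qquad(w_1,w_2\in\Omega).\tag{8}$$
Otherwise, put $w=w_1+w_2$ and choose $k$ with
$$\phi_A(w)+w^\top k<0<\phi_A(w_1)+\phi_A(w_2)+w^\top k.$$
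Write $w_j=\theta_jJ(x_j)$ with $c^\top x_j=1$. The two inequalities are (b) and (c) for the matrix $A+kc^\top$, and (a) holds by the second consequence above. This is an obstruction, so (8) holds.

By continuity, (8) also holds when $J(z)^\top Az=0$. Choose $A$ with $Az=k_0$, and apply (8) to $A$ and to $-A$. Then $\phi_A$ is additive and positively homogeneous on $\Omega$, so $\phi_A(w)=-w^\top k$ for some $k$.

The matrix $A'=A+kc^\top$ therefore satisfies $J(x)^\top A'x=0$ for $c^\top x>0$, and hence for all $x$. It is nonzero because $A'z=k_0$. So $V$ is constant along the solutions of $\dot x=A'x$. A nonzero planar linear system whose solutions are bounded in both time directions is a center, and its orbits are ellipses. Thus $\partial\mathcal E$ is an ellipse. ∎

### C. The losses due to saturating a gain and to uncertainty

The next theorem concerns the true region of attraction, so no choice of Lyapunov function can avoid its conclusion.

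**Theorem 3.** Let $0<\epsilon\le1/4$ and $\bar u_{(1)}=\bar u_{(2)}=1$. Consider
$$\begin{aligned}\dot x_1&=x_1+u_1-u_2,\\ \dot x_2&=-2\epsilon^2x_2+3\epsilon(u_1-u_2)+4\epsilon^2(u_1+u_2),\\ y&=x_1+\epsilon x_2.\end{aligned}\tag{9}$$
Property (SO) holds for the disc $|x|\le1/\sqrt2$. However, whenever $u=sat(Ky)$ makes the origin asymptotically stable, the region of attraction lies in the strip $|x_1|<8\epsilon$.

*Proof.* Take $P=2I$. The state feedback
$$u=Gx=(-x_1-x_2,\ x_1-x_2)\tag{10}$$
has values in $\mathcal U$ on the disc, and gives $x^\top\dot x=-(x_1+3\epsilon x_2)^2-\epsilon^2x_2^2$. The vector $z=(-\epsilon,1)$ spans $\ker C$, and $z^\top Az=-\epsilon^2$. Hence (7) holds, and Corollary 1 gives (SO).

Now let $K=(K_1,K_2)^\top$, $k_-=K_1-K_2$ and $k_+=K_1+K_2$. Near the origin the closed loop is linear, so $A_K=A+BKC$ must be Hurwitz. Direct calculation gives
$$\det A_K=\epsilon^2(k_-+4\epsilon k_+-2),\qquad\mathrm{tr}\,A_K=1+(1+2\epsilon^2)k_-+\det A_K.$$
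The determinant is positive and the trace is negative. Therefore $k_-<0$ and $4\epsilon k_+>|k_-|$. It follows that $0<K_1<K_2$ and
$$1-\frac{K_1}{K_2}=\frac{|k_-|}{K_2}<\frac{2|k_-|}{k_+}<8\epsilon.$$
The scalar saturation is odd, and it is concave on $[0,\infty)$. Thus, for every $y$,
$$|u_1-u_2|\le(1-K_1/K_2)\,|u_2|<8\epsilon.$$
If $|x_1(0)|\ge8\epsilon$, the first equation in (9) shows that $|x_1(t)|$ is increasing. ∎

**Remark 3.** The same bound holds if $Ky$ is scaled radially into $\mathcal U$, since then $u_1=(K_1/K_2)u_2$. The dimensions $n=m=2$, $p=1$ are the smallest possible for such a loss. Remark 1 excludes it for one input, and a saturated high-gain law excludes it when the whole state is measured [2].

Under uncertainty, a nonlinear law may not help either.

**Theorem 4.** Let $0<\epsilon\le1/4$ and $\bar u_{(1)}=\bar u_{(2)}=1$. Consider
$$\dot x_1=\delta x_2+\epsilon u_1,\qquad\dot x_2=\delta x_1-x_2+u_2,\qquad y=x_1,\qquad|\delta(t)|\le1.$$
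Properties (S) and (O) hold for the disc $|x|\le1/2$. However, for every admissible output feedback, there are a function $\delta(\cdot)$ and an initial state $(\epsilon,\pm\epsilon)$ such that $y(t)\ge\epsilon$ for all $t\ge0$.

*Proof.* We have
$$x^\top\dot x\le2|x_1x_2|-x_2^2+\epsilon x_1u_1+x_2u_2.$$
The law $u=(-2y/\epsilon,0)$ makes the right-hand side negative definite, which gives (O).

For (S), take $u=sat(-x_1,-2x_2/\epsilon)$. On the disc, $u_1=-x_1$. If $u_2$ saturates, use $2|x_1x_2|\le|x_2|$. If it does not, use $2|x_1x_2|\le\epsilon x_1^2/2+2x_2^2/\epsilon$. In both cases, $x^\top\dot x\le-\epsilon x_1^2/2-x_2^2$.

Let $\kappa$ be an admissible output feedback, and put $(a,b)=\kappa(\epsilon)$. If $a\ge0$, take $\delta\equiv0$. Then $x_1$ obeys a scalar Lipschitz equation whose right-hand side is nonnegative at $\epsilon$. Starting from $\epsilon$, it cannot go below that value.

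If $a<0$, choose $\sigma=\pm1$ with $\sigma b=|b|$, and solve
$$\dot q=\frac{\epsilon^2|a|}{q}-q+|b|,\qquad q(0)=\epsilon.$$
At $q=\epsilon|a|$, the right-hand side is $\epsilon(1-|a|)+|b|\ge0$. Hence $q$ is defined for all $t\ge0$ and satisfies $q\ge\epsilon|a|$. Then $\delta=\sigma\epsilon|a|/q$ lies in $[-1,1]$. Substitution shows that $x=(\epsilon,\sigma q)$ solves the closed loop. ∎

### D. A design procedure

We return to the uncertain representation (3). Let $E_x$ and $E_u$ be the matrices with $x=E_x\chi$ and $u=E_u\chi$. Let $\mathbf G$ be a matrix affine in $(x,\delta)$ such that
$$\mathbf G\chi\in\mathcal U\quad\text{for all }(x,\delta,u)\in\mathcal E\times\mathcal D\times\mathcal U.\tag{11}$$
In [1], $\mathbf G\chi=Gx+G_\pi\pi_x$ is the auxiliary feedback of the sector condition, and (11) is enforced by LMIs.

**Theorem 5.** Assume (11). Suppose that constant matrices $\Lambda,F,H$ satisfy $\mathrm{He}\{H\}\succ0$ and, at the vertices of $\mathcal X\times\mathcal D$,
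$$M:=\mathrm{He}\big\{E_x^\top P\mathbf A+\Lambda\Gamma+(E_u-\mathbf G)^\top(F\mathbf C-HE_u)\big\}\prec0.\tag{12}$$
Then, with $K=H^{-1}F$, the loop
$$u=sat(v),\qquad v=Ky+(H^{-1}-I)\big(sat(v)-v\big)\tag{13}$$
is well posed and defines an admissible output feedback that contracts $\mathcal E$. Moreover:

1. If $H$ is diagonal, then (13) is the law $sat(Ky)$. Every solution of [1, Thm. 1], with sector multiplier $W$, satisfies these hypotheses with $H=W$ and $F=WK$.
2. For a linear plant with $\mathbf G\chi=Gx$, suitable $F,H$ exist if and only if $\mathrm{He}\{P(A+BG)\}\prec0$ and (O) holds.

*Proof.* Equations (13) are equivalent to $u=sat(v)$ and $v=u-(Hu-Fy)$. Since $sat$ is the projection onto $\mathcal U$, this means
$$u\in\mathcal U,\qquad(u'-u)^\top(Hu-Fy)\ge0\quad\text{for all }u'\in\mathcal U.\tag{14}$$
By Lemma 2, (14) has a unique solution, which is Lipschitz in $y$ and zero at $y=0$.

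The matrix $M$ is affine in $(x,\delta)$, so $M\preceq-cI$ on $\mathcal X\times\mathcal D$ for some $c>0$. Using $\Gamma\chi=0$, and then (14) with $u'=\mathbf G\chi$, we obtain on $\mathcal E\times\mathcal D$
$$\dot V=\chi^\top M\chi-2(\mathbf G\chi-u)^\top(Hu-Fy)\le-c|x|^2.$$

For item 1, a diagonal $H$ decouples (14), whose solution is then $sat(Ky)$. The main inequality of [1, Thm. 1] states that
$$\dot V+x^\top Nx-r(y,v)-2\varphi^\top W(v+\varphi-\mathbf G\chi),$$
plus a Finsler term, is a negative definite form in $(x,\pi,v,\varphi)$. Here $u=v+\varphi$, $N\succ0$, and $r$ is the supply rate. The other inequalities of that theorem give (11) and $r(y,Ky)\le0$. Substitute $v=K\mathbf C\chi$ and $\varphi=u-v$, which is a constant injective linear map of $\chi$. Dropping the nonnegative term $x^\top Nx-r(y,Ky)$ leaves (12).

For item 2, $\chi=(x,u)$ and there is no $\Gamma$. Eliminate $[\,F\ \ {-H}\,]$ from (12) by Lemma 1. The two kernels are $\{(x,Gx)\}$ and $\ker C\times\{0\}$. The resulting conditions are $\mathrm{He}\{P(A+BG)\}\prec0$ and $z^\top PAz<0$ on $\ker C\setminus\{0\}$. Given the first, the second is equivalent to (O), again by Lemma 1. Finally, the lower right block of (12) gives $\mathrm{He}\{H\}\succ0$. ∎

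For fixed $\mathbf G$, (12) is an LMI in $(P,\Lambda,F,H)$. For fixed $(F,H)$, it is an LMI in $(P,\Lambda,\mathbf G)$. One may alternate between the two, although no global optimality is claimed. In the unconstrained two-stage method [12], [13], the slack variable $H$ serves only to recover $K$. Theorem 5 shows that it also supplies the anti-windup gain.

## V. Examples

Both examples concern plant (9) and are verified analytically for all $0<\epsilon\le1/4$. By Theorem 3, every ellipsoid that [1, Thm. 1] certifies for this plant lies in the strip $|x_1|<8\epsilon$.

### A. Example 1 – An explicit nonlinear law

Let $s=-sat(2y)$ and $\sigma=sat(3y/(2\epsilon))$, with unit saturation levels. The law $u=\frac12(\sigma+s,\ \sigma-s)$ is admissible. On the disc $|x|\le2/5$, we have $|y|<1/2$, so $s=-2y$. With $\xi=\epsilon x_2$,
$$x^\top\dot x=-y^2-\xi^2+\xi(4\epsilon\sigma-6y).$$
Here $|4\epsilon\sigma-6y|=\max\{6|y|-4\epsilon,0\}$ and $4\epsilon\ge10|\xi|$. Since $6|y\xi|-10\xi^2\le0.9y^2$, we obtain $x^\top\dot x\le-0.1y^2-\xi^2$. This law contracts the disc of radius $2/5$ for every such $\epsilon$.

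### B. Example 2 – The algebraic loop

Take $P=2I$, the gain $G$ in (10), and
$$T=\begin{bmatrix}1&-1\\4\epsilon&4\epsilon\end{bmatrix},\qquad H_0=\begin{bmatrix}10&3\\3&1\end{bmatrix},\qquad H=T^\top H_0T,\qquad F=-\frac25T^\top\begin{bmatrix}47\\11\end{bmatrix}.$$
In the coordinates $d=(x_1+3\epsilon x_2,\ \epsilon x_2)$ and $e=T(u-Gx)$,
$$\tfrac14\chi^\top M\chi=-|d|^2+e^\top M_0d-\tfrac12e^\top H_0e,\qquad M_0=\frac25\begin{bmatrix}4&2\\2&1\end{bmatrix}.$$
This form is negative definite because
$$2H_0-M_0^2=\frac15\begin{bmatrix}84&22\\22&6\end{bmatrix}\succ0.$$
Hence (13) contracts the disc of radius $1/\sqrt2$. The same gain $K=H^{-1}F$, used without the loop, has a region of attraction of width at most $16\epsilon$.

## VI. Conclusion

For a linear plant and a given ellipsoid, input bounds and partial measurement impose independent conditions. A minimax static law meets both, and the same construction applies to rational plants with a linear output, no uncertainty and property (4). Among smooth, strictly convex norms, only Euclidean ones have this independence for all linear plants. With two inputs, saturating a linear gain can lose an arbitrarily large factor, and time-varying uncertainty can impose such a loss on every admissible static output feedback.

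The principle does not remove the nonconvexity of the search for $P$, which is already present in unconstrained SOF design. It also remains open how closely the loop (13) can approach the ellipsoids of Corollary 1 when no unsaturated linear state feedback contracts them.
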